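\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip,tcolorbox}
\usepackage[margin=1.2in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lrgd}{\textnormal{\texttt{LRGD}}}
\newcommand{\msd}{\textnormal{\texttt{MSD}}}
\newcommand{\Step}{\textnormal{\texttt{Step}}}
\newcommand{\Solve}{\textnormal{\texttt{Solve}}}
\newcommand{\Accel}{\textnormal{\texttt{Accel}}}

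\title{\textbf{Optimal Descent for Low-Rank Hessians\\ Without Learning the Active Subspace}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many objectives on $\R^p$ have Hessians with a few very large eigenvalues, whose eigenvectors change from point to point. We show that, when cost is counted in directional derivatives or function values, these eigenvalues can be removed from the complexity. Suppose that at every point at most $r$ eigenvalues exceed $\tau$ and none exceeds $L$. Our \emph{Multilevel Sketched Descent} (\msd) algorithm uses $\cO(p\sqrt{\tau/\mu}\log(1/\epsilon))$ queries for $\mu$-strongly convex functions, $\cO(p\sqrt{\tau/\epsilon})$ for convex functions, and $\cO(p\tau/\epsilon^2)$ for $\tau$-weakly convex functions, provided that $p\ge r^{3+\delta}\log^{2+\delta}(2+L/\tau)$ for a fixed $\delta>0$. Neither $L$ nor $r$ appears in these bounds, and no continuity of the Hessian is assumed. For function values, the last two bounds match, up to constants, the known lower bounds for functions with \emph{no} large eigenvalues. When $\tau$ is small, the cost is sublinear in $p$. The algorithm never estimates the directions of large curvature. Randomization is essential: we prove that deterministic algorithms need $\Omega(pr)$ queries. The main tool is a restricted isometry property for the gradients of a convex function, which lets a recursion over nested random subspaces act as a nonlinear preconditioner.
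\end{abstract}

\section{Introduction}\label{sec:intro}

The speed of a gradient-based method is usually governed by the largest eigenvalue $L$ of the Hessian. In many learning problems this eigenvalue is unrepresentative, since a small number $r$ of outliers sit far above the rest of the spectrum \cite{Sagun,GurAri,Papyan}.

Cosson, Jadbabaie, Makur, Reisizadeh and Shah \cite{Cosson} asked whether such structure can reduce the cost of optimization in $\R^p$, measured in \emph{directional derivatives}. Their algorithm, \lrgd, spends $pr$ queries to identify an $r$-dimensional active subspace and then descends inside it. Its analysis requires all gradients to lie near one fixed subspace, and its iteration count is proportional to $L$. For the motivating case of low-rank Hessians, where the subspace moves, \cite{Cosson} gives a local argument based on third derivatives. This leaves the following question.
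\begin{tcolorbox}
\begin{center}
\textit{How much do $r$ directions of very large curvature add to the cost of optimization, if they are unknown and vary from point to point?}
\end{center}
\end{tcolorbox}

A cost of $pr$ looks unavoidable. It takes that many numbers to describe the subspace at a single point. Moreover, a method built on full gradients needs $\Omega(r)$ of them even for quadratics of rank $r$ \cite{Braverman}. We show that, for $r$ up to nearly $p^{1/3}$, the large eigenvalues add \emph{nothing} beyond a constant factor.

The idea is as follows. Minimizing the objective over a random subspace of dimension $p/K$ neutralizes its stiff directions: the resulting point behaves like a gradient step on an $\cO(K\tau)$-smooth function, where $\tau$ bounds the remaining curvature. Such steps can be accelerated. Hence about $\sqrt K$ problems of dimension $p/K$ suffice to make constant progress on one problem of dimension $p$ whose remaining curvature is well conditioned. The smaller problems have the same structure as the original and are solved recursively. Their total dimension shrinks geometrically, so the cost is dominated by the top level. The parameter $L$ is felt only at the bottom, in dimension $\cO(r)$, through a logarithm.

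\textbf{Motivation 1: Composite models.} Let $f=g\circ\Phi$, where $\Phi:\R^p\to\R^r$ has Jacobian $J$ and $g$ is a convex loss. Then $\nabla^2f=J^\top\nabla^2g\,J+\sum_i\partial_ig\,\nabla^2\Phi_i$. The first term has rank at most $r$ and a moving range. Our leading terms depend only on the second.

\textbf{Motivation 2: Hidden constraints.} A sharply smoothed maximum of $r$ smooth functions is of this form. So is a smoothed exact penalty for $r$ nonlinear constraints. Our algorithm handles them with access only to the combined objective.

\textbf{Motivation 3: Regularized ridge functions.} Let $f(\theta)=g(A\theta)+\frac\mu2\|\theta\|^2$, with $g$ convex and $A\in\R^{r\times p}$ unknown. For large $p$, our bound equals the cost of $\cO(\log(1/\epsilon))$ gradients, even if $g$ is badly conditioned.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Method & Directional derivatives & Objectives\\
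\midrule
\lrgd{} \cite{Cosson} & $r(L/\mu)\log(1/\epsilon)+pr$ & gradients near a fixed subspace\\
Random directions \cite{NS} & $p\sqrt{L/\mu}\log(1/\epsilon)$ & general\\
Random directions \cite{Yue} & $(p\sqrt{\tau/\mu}+r\sqrt{L/\mu})\cdot\text{logarithms}$ & quadratic\\
Conjugate gradients \cite{AL} & $p\sqrt{\tau/\mu}\log(1/\epsilon)+pr$ & quadratic\\
\msd{} [Th \ref{thm:sc}] & $(p+\Gamma)\sqrt{\tau/\mu}\log(1/\epsilon)$ & general\\
\bottomrule
\end{tabular}
\caption{Oracle complexities, up to constants, for $\mu$-strongly convex $L$-smooth functions with at most $r$ Hessian eigenvalues above $\tau$. Here $\Gamma=r^{3+\delta}\log^{2+\delta}(2+L/\tau)$.}\label{tab:oc}
\end{table}

\textbf{Main contributions.}
\begin{enumerate}[label=\arabic*),leftmargin=*,noitemsep]
\item We prove that a random sketch of the gradient controls the whole gradient, even at points that are chosen using the sketch (Proposition \ref{prop:rip}).
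\item We give the \msd{} algorithm and bound its complexity in the strongly convex, convex and non-convex settings (Theorems \ref{thm:sc}, \ref{thm:cvx} and \ref{thm:nc}; see Table \ref{tab:oc}). The parameters $r$ and $L$ enter only through a term $\Gamma$ that is added to the dimension. Function values alone suffice (Theorem \ref{thm:val}).
\item We show that the leading terms in the convex and non-convex settings are optimal for function values (Section \ref{sec:lower}). For large $\tau$ this follows from known lower bounds. For the convex setting with small $\tau$ we prove the bound, and it covers directional derivatives too.
\item We prove that every deterministic algorithm pays $\Omega(pr)$ (Theorem \ref{thm:lower}).
\end{enumerate}

\textbf{Related work.} For quadratics, conjugate gradients removes $r$ outliers with $r$ additional gradients \cite{AL}. Liu et al.\ \cite{Liu} and Doikov, Stich and Jaggi \cite{Doikov} obtain spectrum-dependent rates beyond quadratics by computing leading eigenvectors, under assumptions that limit how fast the Hessian varies. Gladin \cite{Gladin} gives a cutting-plane method that adapts to the dimension spanned by the gradients. These methods use full gradients or Hessian-vector products, and a full gradient costs $p$ queries in our model.

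Random-direction methods \cite{NS} have bounds in terms of the trace of the Hessian or of its square root \cite{Yue,Malladi}. Peng, Tang and Jia \cite{Peng} give upper and lower bounds for non-convex functions whose Hessians are dominated by a fixed matrix of small trace. All of these bounds count the outliers in the trace and so grow polynomially with $L$. Lower bounds for exact function values were proved recently in \cite{Dorn,Xia,Wu}.

Several ingredients of our algorithm come from earlier work. Random embeddings are a known tool for functions that vary along one fixed subspace \cite{Rembo}. Recovering a solution from the gradient at a sketched minimizer is the dual random projection of \cite{Zhang}, and Gaussian widths were used to analyze sketched convex programs in \cite{PW}. The shape of our recursion is that of recursive preconditioning for linear systems \cite{ST}. The closest precedents are the multilevel sketching solvers of \cite{DMY,DS}, which reduce the arithmetic cost of explicit linear systems with few large singular values. Our outer loop is a standard accelerated proximal scheme \cite{MS}. What we add is a way to run such a recursion on a black-box non-quadratic function, where there is no matrix to precondition.

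\textbf{Outline.} Section \ref{sec:setup} defines the model and states the structural result. Section \ref{sec:results} presents the algorithm, its guarantees and the lower bounds. Proofs are in the appendices.

\section{Formal setup and low-rank structure}\label{sec:setup}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $f^*=\inf f$, and $\dist(\theta)$ for the distance from $\theta$ to the set of minimizers of $f$. The letter $C$ denotes a sufficiently large absolute constant.

\subsection{Preliminaries}

A function $f:\R^p\to\R$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. A point $\theta$ is an \emph{$\epsilon$-minimizer} if $f(\theta)-f^*\le\epsilon$, and is \emph{$\epsilon$-stationary} if $\|\nabla f(\theta)\|\le\epsilon$.

\textbf{Computation model.} As in \cite{Cosson}, a query $(\theta,u)$ returns the exact number $\ip{\nabla f(\theta)}{u}$, and only queries are counted. We also consider the value oracle, which returns $f(\theta)$. An algorithm knows a starting point $\theta_0$ and the numerical parameters of the function class. It has \emph{oracle complexity} $q$ if, on every function of the class, it makes at most $q$ queries and succeeds with probability at least $2/3$.

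\subsection{Functions with low-rank Hessians}

\begin{definition}[Low-rank Hessian]\label{def:lr}
A differentiable $f:\R^p\to\R$ has an \emph{$(r,\tau)$-low-rank Hessian} if there is a matrix $B\succeq0$ with $\tr B\le p\tau$ such that the following holds. For every $\theta$ there is a subspace $V_\theta$ of codimension at most $r$ with
\[
f(\theta+tv)\le f(\theta)+t\ip{\nabla f(\theta)}{v}+\tfrac{t^2}{2}\,v^\top Bv+o(t^2)\qquad(t\to0)
\]
for each $v\in V_\theta$.
\end{definition}

Neither $B$ nor $V_\theta$ is known to the algorithm, and $V_\theta$ may depend on $\theta$ arbitrarily. With $B=\tau I$, the definition covers every twice differentiable function with at most $r$ Hessian eigenvalues above $\tau$ at each point. It also covers every $\tau$-smooth function. A general $B$ only requires the remaining curvature to be at most $\tau$ \emph{on average} over directions. With $B=0$, the definition covers the exactly rank-$r$ functions of \cite{Cosson}. Their notion of approximate rank constrains gradients and is a different condition.

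\begin{assumption}\label{ass}
The function $f$ is $L$-smooth and has an $(r,\tau)$-low-rank Hessian, where $r\ge1$ and $0<\tau\le L$.
\end{assumption}

\subsection{Sketches of the gradient}

A \emph{sketch} is a matrix $G\in\R^{p\times m}$ with independent $N(0,1/m)$ entries. For a fixed vector $y$, we have $\|G^\top y\|\approx\|y\|$. We need this for gradients at points found by optimizing over the range of $G$. Such gradients depend on $G$, and the optimization tries to make their sketches small. The next result shows that the estimate survives, up to a term that does not involve $L$.

\begin{proposition}[Restricted isometry for gradients]\label{prop:rip}
Let $f$ be convex and satisfy Assumption \ref{ass}. Fix $x\in\R^p$ and $\lambda>0$, and let $G$ be a sketch with $m\ge500(r+p\tau/\lambda)$ columns. With probability at least $0.98$, for every $w\in\R^m$ such that $\theta=x+Gw$ satisfies $\ip{\nabla f(\theta)}{x-\theta}\ge0$,
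\[
\|\nabla f(\theta)\|\le2\max\big\{\|G^\top\nabla f(\theta)\|,\ \lambda\|w\|\big\}.
\]
\end{proposition}

The proof, in Appendix \ref{app:rip}, bounds the Gaussian width of the relevant gradient directions by the Laplacian of a Moreau envelope. An outlier contributes at most $\lambda$ to that Laplacian, whatever its size and direction.

\section{Algorithms and theoretical guarantees}\label{sec:results}

Fix $\delta\in(0,1]$. Constants in $\cO(\cdot)$ depend only on $\delta$, and we put
\[
\Gamma:=r^{3+\delta}\log^{2+\delta}(2+L/\tau).
\]

\subsection{\msd{} algorithm}

Call $\theta$ a \emph{$\Lambda$-step from $x$} for $f$ if
\begin{equation}\label{eq:step}
\ip{\nabla f(\theta)}{x-\theta}\ge\|\nabla f(\theta)\|^2/\Lambda .
\end{equation}
An exact proximal step with weight $\Lambda$ has this property, and the property suffices for acceleration.

Algorithm \ref{alg} consists of three procedures. \Step{} tries to produce an $18\lambda$-step by solving a proximal problem in a random subspace. \Accel{} accelerates these steps. \Solve{} solves the proximal problem, in the sense that
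\begin{equation}\label{eq:solve}
\|\nabla h(w)+w\|\le\|w\|/2,
\end{equation}
by calling \Accel{} in the subspace. The constant $K=K(\delta)\ge2$ is chosen in Lemma \ref{lem:solve}.

A \emph{verified step} calls \Step, computes the full gradient at the returned point, and repeats with fresh randomness until \eqref{eq:step} holds with $\Lambda=18\lambda$. A call to \Solve, or a top-level run, that needs $S$ verified steps in total gives up and returns an arbitrary point after $30S$ attempts. Every function in the recursion is a multiple of $f$ composed with a known affine map, plus a known quadratic. One directional derivative of it therefore costs one query to $f$.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwProg{Proc}{procedure}{}{}
\Proc{$\Step(f,x,\lambda)$ \textnormal{\quad($f$ on $\R^p$ with an $(r,\tau)$-low-rank Hessian, $\lambda\ge\tau$)}}{
$m\gets\min\{p,\lceil500(r+p\tau/\lambda)\rceil\}$\;
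draw a sketch $G\in\R^{p\times m}$ if $m<p$, and put $G=I$ otherwise\;
\Return $x+G\,\Solve(h)$, where $h(w)=f(x+Gw)/\lambda$\;
}
\Proc{$\Accel(f,\theta_0,\lambda,M)$}{
$z_0\gets\theta_0$\;
\For{$j=1,\dots,M$}{
$x_j\gets\frac{j-1}{j+1}\theta_{j-1}+\frac{2}{j+1}z_{j-1}$\;
$\theta_j\gets$ verified step from $x_j$, using $\Step(f,x_j,\lambda)$\;
$z_j\gets z_{j-1}-\frac{j}{18\lambda}\nabla f(\theta_j)$\;
}
\Return $\theta_M$\;
}
\Proc{$\Solve(h)$ \textnormal{\quad($h$ on $\R^n$)}}{
$F\gets h+\frac12\|\cdot\|^2$, treated as having an $(r,2)$-low-rank Hessian\;
\If{$n\le2000Kr$}{\Return the result of the center-of-gravity method on $F$ (see Lemma \ref{lem:solve})\;}
$\lambda\gets2000K$ and $x\gets0$\;
repeat $\lceil\log_2(54\lambda)\rceil$ times: $x\gets\Accel(F,x,\lambda,\lceil12\sqrt\lambda\rceil)$\;
\Return a verified step from $x$, using $\Step(F,x,\lambda)$\;
}
\caption{Multilevel Sketched Descent (\msd)}\label{alg}
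\end{algorithm}

The top level calls \Step{} or \Accel, with parameters given in Appendix \ref{app:thm}.

\subsection{Oracle complexity analysis for strongly convex and convex settings}

We state the first result under quadratic growth. This includes $\mu$-strongly convex functions, and also the functions in \cite{Cosson} that are strongly convex on their active subspace.

\begin{theorem}[Oracle complexity in the strongly convex case]\label{thm:sc}
Let $f$ be convex, have a minimizer, and satisfy Assumption \ref{ass} and $f(\theta)-f^*\ge\frac\mu2\dist(\theta)^2$ for all $\theta$. Let $f(\theta_0)-f^*\le\Delta$, $\epsilon\le\Delta/2$ and $\kappa=\tau/\mu$. Then \msd{} finds an $\epsilon$-minimizer with oracle complexity
\[
\cO\Big(\big(p\min\{\kappa,\sqrt\kappa\}+\Gamma(1+\sqrt\kappa)\big)\log(\Delta/\epsilon)\Big).
\]
\end{theorem}

\begin{theorem}[Oracle complexity in the convex case]\label{thm:cvx}
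Let $f$ be convex and satisfy Assumption \ref{ass}. Let $\dist(\theta_0)\le R$ and $\kappa=\tau R^2/\epsilon$. Then \msd{} finds an $\epsilon$-minimizer with oracle complexity
\[
\cO\big(p\min\{\kappa,\sqrt\kappa\}+\Gamma(1+\sqrt\kappa)\big).
\]
\end{theorem}

Both proofs are in Appendix \ref{app:upper}. Theorem \ref{thm:sc} says something about every twice differentiable strongly convex function with $L/\mu$ polynomial in $p$. For any fixed $c<1/3$, the classical bound $\cO(p\sqrt{L/\mu}\log(\Delta/\epsilon))$ remains true when $L$ is replaced by a uniform bound on the $\lceil p^c\rceil$-th largest Hessian eigenvalue.

When $\kappa<1$, the leading terms are $p\tau/\mu$ and $p\tau R^2/\epsilon$. They involve the dimension only through the bound $p\tau$ on $\tr B$, so the whole run can cost less than one gradient.

\subsection{Oracle complexity analysis for non-convex setting}

\begin{theorem}[Oracle complexity in the non-convex case]\label{thm:nc}
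Let $f$ satisfy Assumption \ref{ass} and be $\tau$-weakly convex, meaning that $f+\frac\tau2\|\cdot\|^2$ is convex. Let $f(\theta_0)-f^*\le\Delta$ and $\kappa=\tau\Delta/\epsilon^2$. Then \msd{} finds an $\epsilon$-stationary point with oracle complexity
\[
\cO\big(p\kappa+\Gamma(1+\kappa)\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. Weak convexity says that the outliers are positive, as they are in Motivation 1. Some such condition is needed, since general $L$-smooth functions of six variables already require $L\Delta/\epsilon^2$ queries up to logarithms \cite{Ou}.

\subsection{A variant that uses only function values}

\begin{theorem}[Function values]\label{thm:val}
Theorems \ref{thm:sc}, \ref{thm:cvx} and \ref{thm:nc} also hold for the value oracle.
\end{theorem}

Appendix \ref{app:val} describes the necessary changes.

\subsection{Lower bounds}\label{sec:lower}

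\begin{theorem}[Lower bounds]\label{thm:lower}
Consider the class of Theorem \ref{thm:cvx}, restricted to $B=\tau I$, and let each query return both $f(\theta)$ and $\ip{\nabla f(\theta)}{u}$.
\begin{enumerate}[label=\arabic*),leftmargin=*,noitemsep]
\item If $\kappa\le1$ and $L\ge13\epsilon/R^2$, every randomized algorithm needs at least $p\kappa/36-1/2$ queries.
\item If $\kappa\ge32$, $L\ge Cr^2\epsilon/R^2$ and $p\ge Cr^3\log(2p)$, every deterministic algorithm needs more than $r\lfloor p/5\rfloor$ queries.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. By the first part, the complexity of the convex problem is $\Theta(p\kappa)$ for both oracles when $C\Gamma/p\le\kappa\le1$ and $L\ge13\epsilon/R^2$. By the second part, randomization saves a factor of order $r$ when $\kappa$ is a constant and $\Gamma\le p$. This factor can be nearly $p^{1/3}$.

For large $\kappa$, recall that Assumption \ref{ass} holds for all $\tau$-smooth functions. For these, two lower bounds against randomized algorithms with exact values are known. In the convex setting, Dorn et al.\ \cite{Dorn} prove $\Omega(p\min\{p,\sqrt\kappa\})$, in the accuracy range specified there. In the non-convex setting, Xia and Yuan \cite{Xia} prove $\Omega(p\kappa)$ when $\kappa\ge C$ and $p\ge C\kappa\log(2+\kappa)$. In those ranges, and whenever $\Gamma\le p$, the value complexity of our classes is therefore
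\[
\Theta\big(p\sqrt{\tau R^2/\epsilon}\big)\quad\text{(convex, $1\le\kappa\le p^2$)},\qquad\qquad\Theta\big(p\tau\Delta/\epsilon^2\big)\quad\text{(non-convex)}.
\]

\textbf{Conclusion.} In high dimension, a randomized algorithm can optimize as if a low-rank set of large Hessian eigenvalues were absent. We have not determined the exact overhead. The bound of \cite{Dorn}, applied to functions of $r$ variables, shows that a term of order $r^2$ is necessary when $L$ is large, while $\Gamma$ is about $r^3$. Our results count queries to a noiseless oracle, and we have not optimized the constants or the arithmetic cost.

\appendix
\section*{Appendices}

\section{Proof of Proposition \ref{prop:rip}}\label{app:rip}

For a set $U$ of unit vectors let $\wid(U)=\E\sup_{u\in U}\ip uZ$, where $Z\sim N(0,I_p)$. Gordon's theorem \cite{Gordon}, with Gaussian concentration, states that for $t\ge0$,
\begin{equation}\label{eq:gordon}
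\Pr\Big(\sqrt m\inf_{u\in U}\|G^\top u\|<\sqrt{m-1}-\wid(U)-t\Big)\le e^{-t^2/2}.
\end{equation}

Translate and divide $f$ by $\lambda$, so that $x=0$ and $\lambda=1$. With $\tau$ rescaled accordingly, put $d=r+p\tau\ge1$, so that $m\ge500d$. Let $x_0$ minimize $f+\frac12\|\cdot\|^2$, and put
\[
y_0=\nabla f(x_0)=-x_0,\qquad a=\|y_0\|,\qquad D(\theta)=\ip{\nabla f(\theta)-y_0}{\theta-x_0}\ge0.
\]

\textbf{Step 1: reduction to a fixed set of directions.} The set
\[
U=\Big\{\frac{y}{\|y\|}\ :\ y=\nabla f(\theta)\neq0\text{ for some }\theta\text{ with }a\le2\|y\|\text{ and }D(\theta)\le2a\|y\|\Big\}
\]
does not depend on $G$. With probability at least $1-e^{-m/2}$ we have $\|G^\top y_0\|\le2a$, and we work on this event.

Let $\theta=Gw$ and $y=\nabla f(\theta)$ satisfy $\ip y\theta\le0$. If $\|y\|\le2\|w\|$ there is nothing to prove, so suppose $\|y\|>2\|w\|$. Then
\[
0\le D(\theta)=\ip y\theta-\ip{G^\top y_0}{w}+\ip{y-y_0}{y_0}\le2a\|w\|+a\|y\|-a^2\le a(2\|y\|-a).
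\]
If $a=0$, the co-coercivity inequality $\|y-y_0\|^2\le LD(\theta)$ gives $y=0$, a contradiction. Hence $a>0$ and $y/\|y\|\in U$. It remains to show that, when $a>0$, we have $\|G^\top u\|\ge1/2$ for all $u\in U$ with high probability.

\textbf{Step 2: the Moreau envelope grows slowly.} Define
\[
\varphi(z)=f(x_0+z)-f(x_0)-\ip{y_0}{z}\ge0,\qquad\psi(\xi)=\min_z\Big\{\varphi(z)+\tfrac12\|\xi-z\|^2\Big\}.
\]
The function $\psi$ is convex and $1$-smooth, and $\psi(0)=0$. If $z$ attains the minimum at $\xi$, then $\nabla\psi(\xi)=\xi-z=\nabla\varphi(z)$, and
\[
\psi(\xi+tv)-\psi(\xi)\le\varphi(z+tv)-\varphi(z)\qquad\text{for all }t,v.
\]
By Rademacher's theorem $\nabla^2\psi(\xi)$ exists for almost every $\xi$. At such a point, Definition \ref{def:lr} gives $v^\top\nabla^2\psi(\xi)v\le v^\top Bv$ for $v\in V_{x_0+z}$. On the orthogonal complement, which has dimension at most $r$, we use $\nabla^2\psi\preceq I$. Thus $\tr\nabla^2\psi\le\tr B+r\le d$ almost everywhere. Gaussian integration by parts for the Lipschitz map $\nabla\psi$ gives $\frac{\mathrm d}{\mathrm d\sigma}\E\psi(\sigma Z)=\sigma\E\tr\nabla^2\psi(\sigma Z)$ for $\sigma>0$. Therefore
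\begin{equation}\label{eq:env}
\E\psi(\sigma Z)\le\sigma^2d/2.
\end{equation}

\textbf{Step 3: the width of $U$.} Let $y=\nabla f(\theta)$ be as in the definition of $U$. Using convexity twice, for every $z$,
\[
f(x_0+z)\ge f(\theta)+\ip{y}{x_0+z-\theta}\ge f(x_0)-D(\theta)+\ip yz.
\]
That is, $\ip{y-y_0}{z}\le\varphi(z)+D(\theta)$. Write $\ip y\xi=\ip{y_0}{\xi}+\ip{y-y_0}{z}+\ip{y-y_0}{\xi-z}$. Since $\|y\|\ge a/2$ and $\|y-y_0\|\le3\|y\|$,
\[
\frac{\ip y\xi}{\|y\|}\le\frac{2|\ip{y_0}{\xi}|}{a}+\frac{2\varphi(z)}{a}+2a+3\|\xi-z\|.
\]
Use $3\|\xi-z\|\le\|\xi-z\|^2/a+9a/4$ and minimize over $z$. This gives
\[
\sup_{u\in U}\ip u\xi\le\frac{2|\ip{y_0}{\xi}|}{a}+\frac{2\psi(\xi)}{a}+\frac{17a}{4}.
\]
Take $\xi=\sigma Z$ with $\sigma=2a/\sqrt d$, and apply \eqref{eq:env}:
\[
\wid(U)\le2+\frac{\sigma d}{a}+\frac{17a}{4\sigma}=2+\frac{33}{8}\sqrt d\le7\sqrt d.
\]
Finally, $\sqrt{m-1}-7\sqrt d-3\ge\sqrt m-11\sqrt d\ge\sqrt m/2$. By \eqref{eq:gordon} with $t=3$, the total failure probability is at most $e^{-9/2}+e^{-m/2}<0.02$. \qed

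\section{Proofs of oracle complexity analysis}\label{app:upper}

\subsection{Consequences of the step inequality}

\begin{lemma}[Descent and acceleration]\label{lem:acc}
Let $f$ be convex and differentiable.
\begin{enumerate}[label=\arabic*),leftmargin=*,noitemsep]
\item If $\theta$ is a $\Lambda$-step from $x$, then $f(\theta)\le f(x)-\|\nabla f(\theta)\|^2/\Lambda$. If $f$ has a minimizer, then also $\|\nabla f(\theta)\|\le\Lambda\dist(x)$ and $f(\theta)-f^*\le\Lambda\dist(x)^2/4$.
\item If $f$ has a minimizer and $\Lambda=18\lambda$, a completed run of \Accel{} satisfies $f(\theta_M)-f^*\le\Lambda\dist(\theta_0)^2/M^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g=\nabla f(\theta)$. Convexity and \eqref{eq:step} give
\begin{equation}\label{eq:minor}
f(u)\ge f(\theta)+\ip{g}{u-x}+\|g\|^2/\Lambda\qquad\text{for all }u.
\end{equation}
The choice $u=x$ gives the first claim. Choosing the minimizer nearest to $x$ gives $0\le f(\theta)-f^*\le\|g\|\dist(x)-\|g\|^2/\Lambda$, which implies the next two.

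For the second part, let $\theta^*$ be the minimizer nearest to $\theta_0$. Put $g_j=\nabla f(\theta_j)$, $a_j=j/\Lambda$ and $A_j=j(j+1)/(2\Lambda)$. Then $A_j=A_{j-1}+a_j$ and $A_jx_j=A_{j-1}\theta_{j-1}+a_jz_{j-1}$. Add \eqref{eq:minor} at $u=\theta_{j-1}$ and at $u=\theta^*$, with weights $A_{j-1}$ and $a_j$:
\[
A_{j-1}f(\theta_{j-1})+a_jf^*\ge A_jf(\theta_j)+a_j\ip{g_j}{\theta^*-z_{j-1}}+A_j\|g_j\|^2/\Lambda.
\]
We also have
\[
\tfrac12\|z_j-\theta^*\|^2=\tfrac12\|z_{j-1}-\theta^*\|^2+a_j\ip{g_j}{\theta^*-z_{j-1}}+\tfrac12a_j^2\|g_j\|^2
\]
and $a_j^2/2\le A_j/\Lambda$. Hence
\begin{equation}\label{eq:pot}
E_j=A_j(f(\theta_j)-f^*)+\tfrac12\|z_j-\theta^*\|^2
\end{equation}
is non-increasing. The claim follows from $E_0=\dist(\theta_0)^2/2$.
\end{proof}

\subsection{Analysis of the recursion}

For $L_0\ge1$, call $h:\R^n\to\R$ \emph{$L_0$-admissible} if it is convex, $L_0$-smooth, and has an $(r,1)$-low-rank Hessian.

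\begin{lemma}[From \Solve{} to \Step]\label{lem:step}
Let $f$ be convex and satisfy Assumption \ref{ass}. Let $\lambda\ge\tau$ and $L_0\ge L/\tau$, and let $m$ be the dimension chosen by $\Step(f,x,\lambda)$. Suppose that \Solve{} achieves \eqref{eq:solve} with probability at least $0.95$ on every $L_0$-admissible function on $\R^m$. Then \Step{} returns an $18\lambda$-step from $x$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
The function $h(w)=f(x+Gw)/\lambda$ is convex and $(L\|G\|^2/\lambda)$-smooth. It satisfies the inequality of Definition \ref{def:lr} with the matrix $B'=G^\top BG/\lambda$ and the subspaces $\{v:Gv\in V_{x+Gw}\}$, which have codimension at most $r$.

If $G=I$, then $h$ is admissible because $\lambda\ge\tau$, and the conclusion of Proposition \ref{prop:rip} is trivial. Otherwise $\E\tr B'\le p\tau/\lambda\le m/500$, so $\tr B'\le m$ with probability at least $0.998$. The standard bound on the norm of a Gaussian matrix gives $\|G\|\le\sqrt{p/m}+2\le3\sqrt{p/m}$ with probability at least $1-e^{-m/2}$. In that case $L\|G\|^2/\lambda\le9Lp/(m\lambda)\le L/\tau$.

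Thus, with probability at least $0.9$, the function $h$ is admissible, the conclusion of Proposition \ref{prop:rip} holds, and \Solve{} returns a $w$ satisfying \eqref{eq:solve}. Put $\theta=x+Gw$ and $y=\nabla f(\theta)$, so that $G^\top y=\lambda\nabla h(w)$. By \eqref{eq:solve},
\[
\ip{y}{x-\theta}=-\lambda\ip{\nabla h(w)}{w}\ge\tfrac\lambda2\|w\|^2,\qquad\|G^\top y\|\le\tfrac32\lambda\|w\|.
\]
Proposition \ref{prop:rip} gives $\|y\|\le3\lambda\|w\|$. Hence $\ip{y}{x-\theta}\ge\|y\|^2/(18\lambda)$.
\end{proof}

\begin{lemma}[Correctness and cost of \Solve]\label{lem:solve}
For a suitable $K=K(\delta)$, \Solve{} achieves \eqref{eq:solve} with probability at least $0.95$ on every $L_0$-admissible function on $\R^n$. On every input, admissible or not, it makes $\cO(n+r^{3+\delta}\ell^{2+\delta})$ queries, where $\ell=\log(2+L_0)$.
\end{lemma}

\begin{proof}
The function $F=h+\frac12\|\cdot\|^2$ is $1$-strongly convex and $(L_0+1)$-smooth, and has an $(r,2)$-low-rank Hessian. Let $w^*$ be its minimizer. It suffices to find $w$ with
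\begin{equation}\label{eq:goal}
\|\nabla F(w)\|\le\|w^*\|/3.
\end{equation}
Indeed, strong convexity then gives $\|w-w^*\|\le\|w^*\|/3$, so $\|w\|\ge2\|w^*\|/3$ and \eqref{eq:solve} holds. We use induction on $n$, with $n_0=2000Kr$.

\emph{Base case $n\le n_0$.} Compute $\rho=\|\nabla F(0)\|$, which satisfies $\rho/(L_0+1)\le\|w^*\|\le\rho$. If $\rho=0$, return $0$. Otherwise run the center-of-gravity method on the ball of radius $\rho$ about $0$. For a convex function with values in $[-b,b]$ on a convex body in $\R^n$, one of the first $t$ points queried by this method is within $2b(1-1/e)^{t/n}$ of the minimum \cite[Theorem 2.1]{Bubeck}. Apply this to $F-F^*$ with $b=2(L_0+1)\rho^2$, and use $\|\nabla F\|^2\le2(L_0+1)(F-F^*)$. After $t=\lceil Cn\ell\rceil$ gradients, the queried point with the smallest gradient satisfies \eqref{eq:goal}, and we return it. The cost is at most $c_0n^2\ell$ for an absolute constant $c_0$.

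\emph{Inductive step $n>n_0$.} Here $\lambda=2000K$, and we put $\Lambda=18\lambda$. The calls to \Step{} use the dimension
\[
m=\lceil500r+n/(2K)\rceil\le n/K<n.
\]
Since $(L_0+1)/2\le L_0$, Lemma \ref{lem:step} and the induction hypothesis apply to $F$. Each attempt is therefore accepted with probability at least $0.9$, conditionally on the past. The procedure needs $S=\lceil\log_2(3\Lambda)\rceil M+1$ verified steps, where $M=\lceil\sqrt{8\Lambda}\rceil$. By Markov's inequality it gives up with probability at most $1/27<0.05$.

If it does not give up, each call to \Accel{} halves the distance to $w^*$. This follows from Lemma \ref{lem:acc} and strong convexity, because $2\Lambda/M^2\le1/4$. The last step thus starts within $\|w^*\|/(3\Lambda)$ of $w^*$, and the first part of Lemma \ref{lem:acc} gives \eqref{eq:goal}.

\emph{Cost.} The number of attempts is at most $J=30S\le C\sqrt K\log K$. Each consists of one recursive call and one gradient in dimension $n$. So the worst-case cost satisfies $q(n)\le J(q(m)+n)$ with $m\le n/K$. Put $\gamma=\frac{1+\delta}{2+\delta}>\frac12$, and choose $K$ so large that $J\le\min\{K^\gamma,K/2\}$. We claim that
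\[
q(n)\le2Jn+c_0\ell\,n_0^{2-\gamma}n^\gamma.
\]
This holds for $n\le n_0$. For $n>n_0$, induction gives
\[
q(n)\le\frac{2J^2n}{K}+\frac{J}{K^\gamma}\,c_0\ell\,n_0^{2-\gamma}n^\gamma+Jn,
\]
which proves the claim. Finally, Young's inequality gives
\[
\ell r^{2-\gamma}n^\gamma\le n+(\ell r^{2-\gamma})^{1/(1-\gamma)}=n+r^{3+\delta}\ell^{2+\delta}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:sc}, \ref{thm:cvx} and \ref{thm:nc}}\label{app:thm}

Let $f$ be convex and satisfy Assumption \ref{ass}, and let $\lambda\ge\tau$. By Lemmas \ref{lem:step} and \ref{lem:solve} with $L_0=L/\tau$, a call to \Step{} costs
\begin{equation}\label{eq:cost}
\cO(p\tau/\lambda+\Gamma)
\end{equation}
queries. It \emph{succeeds}, meaning that it returns an $18\lambda$-step, with probability at least $0.9$. Markov's inequality has two consequences. First, $S$ verified steps are completed within $30S$ attempts with probability at least $0.95$, at cost $\cO(S(p+\Gamma))$. Second, among $2S$ unverified calls, at least $S$ succeed with probability at least $0.8$.

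A \emph{guarded step} calls \Step{} once and moves from $x$ to the result $\theta$ only if $\ip{\nabla f(\theta)}{x-\theta}\ge0$. The test costs one query. By convexity a guarded step never increases $f$, and it accepts every successful call.

\begin{proof}[Proof of Theorem \ref{thm:sc}]
Let $S=\lceil\log_2(\Delta/\epsilon)\rceil$. If $\kappa\le1/18$, take $2S$ guarded steps with $\lambda=\mu/18\ge\tau$. By Lemma \ref{lem:acc}, each successful step gives
\[
f(\theta)-f^*\le\mu\dist(x)^2/4\le(f(x)-f^*)/2.
\]
By \eqref{eq:cost}, each step costs $\cO(p\kappa+\Gamma)$.

If $\kappa>1/18$, call \Accel{} $S$ times in succession with $\lambda=\tau$ and $M=\lceil\sqrt{72\kappa}\rceil$. Each call multiplies the gap by at most $36\kappa/M^2\le1/2$. The total cost is $\cO(S\sqrt\kappa(p+\Gamma))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cvx}]
If $\kappa\le1/5$, return $\Step(f,\theta_0,\lambda)$ with $\lambda=\epsilon/(5R^2)\ge\tau$. On success the gap is at most $18\lambda R^2/4<\epsilon$, and the cost is $\cO(p\kappa+\Gamma)$. If $\kappa>1/5$, return $\Accel(f,\theta_0,\tau,\lceil\sqrt{18\kappa}\rceil)$. The gap is at most $\epsilon$ by Lemma \ref{lem:acc}, and the cost is $\cO(\sqrt\kappa(p+\Gamma))$.
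\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nc}]
The function $f_x=f+\frac\tau2\|\cdot-x\|^2$ is convex and $(L+\tau)$-smooth, and has an $(r,2\tau)$-low-rank Hessian. Let $\lambda\ge2\tau$, and let $\theta$ be an $18\lambda$-step from $x$ for $f_x$. Since $\nabla f(\theta)=\nabla f_x(\theta)-\tau(\theta-x)$, Lemma \ref{lem:acc} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:nc}
f(x)-f(\theta)\ge\frac{\|\nabla f_x(\theta)\|^2}{18\lambda}+\frac{\|\tau(\theta-x)\|^2}{2\tau}\ge\frac{\|\nabla f(\theta)\|^2}{19\lambda}.
\end{equation}
If $\kappa\le1/40$, make one call from $x=\theta_0$ with $\lambda=\epsilon^2/(20\Delta)\ge2\tau$. On success the result is $\epsilon$-stationary by \eqref{eq:nc}. The cost is $\cO(p\kappa+\Gamma)$.

Otherwise put $\lambda=2\tau$ and $S=\lceil38\kappa\rceil$. Take $2S$ guarded steps, each for the function $f_x$ centered at the current point. These never increase $f$. Compute $\nabla f$ at every iterate and return the iterate where it is smallest. If at least $S$ steps succeed, summing \eqref{eq:nc} over them shows that its squared gradient norm is at most $38\tau\Delta/S\le\epsilon^2$. The cost is $\cO(\kappa(p+\Gamma))$.
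\end{proof}

\subsection{Proof of Theorem \ref{thm:val}}\label{app:val}

For a function on $\R^n$ with a known smoothness constant, forward differences give the gradient to any prescribed additive accuracy from $n+1$ values. Our tests need relative accuracy, so we let each procedure stop when it meets a tiny gradient. Each procedure receives a tolerance $\zeta>0$, which will not affect its cost. We prove Lemmas \ref{lem:step} and \ref{lem:solve}, by the same induction, with the following weaker goals.
\begin{itemize}[leftmargin=*,noitemsep]
\item \Solve{} returns $w$ with $\|\nabla F(w)\|\le\max\{\|w\|/2,\zeta\}$.
\item \Step{} returns an $18\lambda$-step, or a point $\theta$ with $\|\nabla f(x)\|+L\|\theta-x\|\le\zeta$. In the latter case $\|\nabla f(\theta)\|\le\zeta$.
\end{itemize}

\emph{The procedure} \Step. Call \Solve{} with a tolerance $\zeta'$, and work on the event in the proof of Lemma \ref{lem:step}. If \eqref{eq:solve} holds, that proof applies. Otherwise $\|w\|/2<\|\nabla F(w)\|\le\zeta'$, so $\|\nabla h(0)\|=\|\nabla F(0)\|\le(2L_0+3)\zeta'$. Proposition \ref{prop:rip} at $w=0$ gives $\|\nabla f(x)\|\le2\lambda(2L_0+3)\zeta'$. Also $\|\theta-x\|\le2\|G\|\zeta'$. A small enough $\zeta'$, computable from known quantities, meets the goal.

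\emph{Verified steps.} Call \Step{} with tolerance $\zeta/4$, and estimate $\nabla f(\theta)$ with error at most $\eta\le\zeta/4$. If the estimate has norm at most $\zeta/2$, then $\|\nabla f(\theta)\|\le\zeta$. The enclosing call to \Solve, or the top-level run, then stops and returns $\theta$.

Otherwise $\|\nabla f(\theta)\|>\zeta/4$. Choose $\eta$ small enough in terms of the known quantities $\zeta$, $\lambda$, $M$ and $\|\theta-x\|$. Then the estimate has relative error at most $1/(10M)$. Moreover, the test \eqref{eq:step}, applied to the estimate with $\Lambda=27\lambda$, accepts every $18\lambda$-step and only $36\lambda$-steps. Thus every successful attempt is accepted or ends the run.

\emph{The procedure} \Accel. Use $\Lambda=36\lambda$ in the update of $z_j$. With the exact gradient $g_j$, this update would not increase the potential \eqref{eq:pot}. Both its endpoints would lie within $\sqrt{2E_{j-1}}$ of $\theta^*$, so $a_j\|g_j\|\le2\sqrt{2E_{j-1}}$. Using the estimate moves $z_j$ by at most $\sqrt{2E_{j-1}}/(5M)$. Hence $\sqrt{E_j}\le(1+\frac1{5M})\sqrt{E_{j-1}}$ and $E_M\le2E_0$. Lemma \ref{lem:acc} changes by absolute constant factors, and we enlarge the iteration counts accordingly.

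\emph{The base case.} Estimate $\nabla F(0)$ to accuracy $\zeta/4$. Either we may return $0$, or we obtain a number $\rho$ with $\rho/3\le\|\nabla F(0)\|\le\rho$. Run the center-of-gravity method on the ball of radius $\rho$ with gradient errors at most $\eta$. A point discarded by the cut at $w_i$ has value at least $F(w_i)-2\rho\eta$, so the usual volume argument gives the same error bound plus $2\rho\eta$. Take $\eta$ small enough and return the point of least value.

\emph{The top level.} Guarded steps now compare values of $f$. In Theorem \ref{thm:sc}, convexity and quadratic growth give $f(\theta)-f^*\le2\|\nabla f(\theta)\|^2/\mu$, so a point with a tiny gradient is a valid output. In Theorem \ref{thm:cvx} with $\kappa>1/5$, we obtain the same property by minimizing $f+\frac{\epsilon}{2R^2}\|\cdot-\theta_0\|^2$ to accuracy $\epsilon/2$. Its minimizer is within $R$ of $\theta_0$, and $\tau$ and $L$ grow by a factor of at most $6$.

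In the other case of Theorem \ref{thm:cvx}, and in Theorem \ref{thm:nc}, the second outcome of \Step{} gives $\|\nabla f(\theta)\|\le\zeta$ and $\|\theta-x\|\le\zeta/L$. This $\theta$ is a valid output for small $\zeta$. Finally, we run the algorithm of Theorem \ref{thm:nc} with $\epsilon/2$. When it makes several calls, we choose among all the returned points using gradients estimated to accuracy $\epsilon/4$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Take $\theta_0=0$.

\subsection{Randomized algorithms}

Let $v$ be a uniformly random unit vector and
\[
f(\theta)=\frac\tau2\|\theta\|^2+\frac{6\epsilon}{R^2}\big(\ip v\theta-R\big)^2.
\]
This function belongs to the class, with $V_\theta=v^\perp$, and $f^*\le f(Rv)\le\epsilon/2$. An $\epsilon$-minimizer has value at most $3\epsilon/2$. It therefore satisfies $\|\theta\|^2\le3R^2/\kappa$ and $\ip v\theta\ge R/2$, so $\ip v\theta^2/\|\theta\|^2\ge\kappa/12$.

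The answer to a query $(\theta,u)$ is determined by $\ip v\theta$ and $\ip vu$, and we may reveal both. By rotation invariance, the coordinates of $v$ along $k$ adaptively chosen orthonormal directions have the same joint law as its first $k$ coordinates. So after $q$ queries, the squared projection of $v$ on the span of the query vectors and the output has mean at most $(2q+1)/p$. Success with probability $2/3$ requires $(2q+1)/p\ge\kappa/18$. \qed

\subsection{Deterministic algorithms}

We use a smoothed maximum of shifted linear functions, in the style of \cite{NY}, and a resisting oracle that hides each direction for $\Omega(p)$ queries, as in \cite{Wu,Peng}.

Put $\rho=1/\sqrt r$ and $\eta=\rho/(4r)$. By scaling, assume $R=2$ and $\epsilon=\rho/4$, so that $\tau\ge2\rho$. For orthonormal $v_1,\dots,v_r$, define
\[
b_0(\theta)=\rho(\|\theta\|^2-2),\qquad b_j(\theta)=\ip{v_j}{\theta}-j\eta,\qquad f(\theta)=\max_{y}\Big\{\sum_{j=0}^ry_jb_j(\theta)-\frac\eta4\|y\|^2\Big\},
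\]
where $y$ ranges over the probability simplex. Then $f$ is convex and $\max_jb_j-\eta/4\le f\le\max_jb_j$. The optimal $y$ is the projection of $2b/\eta$ on the simplex. It is $(2/\eta)$-Lipschitz in $b$, and it vanishes on every piece that is more than $\eta/2$ below the maximum.

\emph{Membership in the class.} For $\|\theta\|\ge4/\rho$, only $b_0$ has positive weight. For $\|\theta\|\le4/\rho$, the Jacobian of $b$ has norm at most $9$. So $f$ is smooth with constant $162/\eta+2\rho\le Cr^2\epsilon/R^2$.

Let $V_\theta$ be the space of directions along which all $r+1$ pieces have the same derivative at $\theta$. It has codimension at most $r$. For $v\in V_\theta$, moving from $\theta$ to $\theta+tv$ raises every piece by at most $t\ip{\nabla f(\theta)}{v}+\rho t^2\|v\|^2$, and so the same holds for $f$. Thus Definition \ref{def:lr} holds with $B=\tau I$.

At $-\rho\sum_jv_j$ all pieces are at most $-\rho$, so $f^*\le-\rho$. Since $f\ge b_0-\eta/4$, a minimizer exists and has norm at most $2$. If $\theta\perp v_r$, then $f(\theta)\ge-r\eta-\eta/4\ge-\rho/2$, so $\theta$ is not an $\epsilon$-minimizer.

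\emph{The adversary.} Pad the algorithm so that it makes exactly $r\lfloor p/5\rfloor$ queries, and split them into $r$ equal stages. In stage $j$, answer according to the smoothed maximum of $b_0,\dots,b_{j-1}$ and the constant $-j\eta$. At the end of the stage, choose a unit vector $v_j$ such that
\begin{enumerate}[label=(\roman*),noitemsep]
\item $v_j$ is orthogonal to $v_1,\dots,v_{j-1}$, to all points and directions queried in stage $j$, and, if $j=r$, to the output;
\item $|\ip{v_j}{\theta}|\le\eta\|\theta\|/8$ for every point $\theta$ queried in earlier stages.
\end{enumerate}
Condition (i) leaves a subspace of dimension at least $p/2$. A uniformly random unit vector in it violates (ii) with probability at most $2pr\exp(-\eta^2p/256)$. This is less than $1$ because $p\ge Cr^3\log(2p)$, so $v_j$ exists.

It remains to check that the answers agree with the final $f$. Let $(\theta,u)$ be a query of stage $j$, and let $l>j$. If $\|\theta\|\le2$, then $b_l(\theta)\le\eta/4-(j+1)\eta=b_j(\theta)-3\eta/4$. If $\|\theta\|>2$, then $b_l(\theta)\le\rho\|\theta\|-\eta\le b_0(\theta)-\eta$. So the pieces $l>j$ have zero weight near $\theta$. By (i), $b_j$ equals $-j\eta$ on the line $\theta+\R u$. Hence the value and the directional derivative were answered correctly. The output is orthogonal to $v_r$, so the algorithm fails on $f$. \qed

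\end{document}
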